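# Information Aging of Non-Markov Sources: A Constant-Factor Guarantee for Random Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to sample a source so that the delivered samples keep the most information about its current value. The source is any discrete stationary process with finite marginal entropy, and sampling times do not depend on source values. Performance is measured by the lost information, that is, the time-average conditional entropy of the current value given all delivered samples. Without queueing, Bernoulli sampling loses at most 3 times as much as the best schedule of the same rate designed for the source. As the rate tends to zero, no stationary ergodic schedule chosen without knowledge of the source can guarantee a factor below $e$. Over a FIFO queue with i.i.d. service times $Y$, Bernoulli sampling without feedback is within a factor $6+3\kappa$ of optimal, where $\kappa=\sqrt{\mathbb E[Y^2]}/\mathbb E[Y]<\infty$. For every service distribution with finite mean, every policy chosen without knowledge of the source has worst-case factor at least $\kappa/60$.

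## I. Introduction

A remote monitor needs to know the present state of a source, but it only holds samples from the past. The age of information [1] records how old the newest sample is. Sun and Cyr [2] proposed to measure freshness instead by the mutual information $I(X_n;\boldsymbol W_n)$ between the current value $X_n$ and all delivered samples $\boldsymbol W_n$. For a Markov source this quantity is a function of the age, and they showed that a threshold policy maximizes its time average. They left non-Markov sources for future work.

Without the Markov property, the whole pattern of past sampling times matters. Several samples can be informative together and useless separately. Uniform sampling can miss most of the source through aliasing, and bursts of samples can be far better than evenly spaced ones. One might therefore expect that a good policy must be fitted to the source.

This paper shows that, among policies whose sampling times do not depend on source values, such fitting reduces the lost information $H(X_n|\boldsymbol W_n)$ by only a bounded factor. The contributions are as follows:

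- We assign a concave *aging curve* $\varphi$ to every discrete stationary source with finite marginal entropy (Lemma 1). Without queueing, Bernoulli sampling at rate $\lambda$ loses $\varphi(1/\lambda)$, and every schedule of that rate loses at least $\varphi(1/\lambda)/3$ (Theorem 1). No ergodicity or mixing of the source is needed.

- In the queueing model of [2], with $\mathbb E[Y^2]<\infty$, one Bernoulli policy is within a factor $6+3\kappa$ of optimal for all these sources at once (Theorem 2). It needs only two moments of the service time.

- At low sampling rates, no stationary ergodic schedule improves the worst-case factor 3 beyond $e$. Among stationary schedules that are mixing of all orders, Bernoulli sampling has exactly the best worst-case factor (Theorem 3).

- For each service distribution with finite mean, the best worst-case factor over the queue is $\kappa$ up to absolute constants (Theorem 4). In particular, it is finite if and only if $\mathbb E[Y^2]<\infty$.

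### A. Relationship with Previous Work

The starting point of this paper is [2]. The results relate to earlier studies as follows:

- The journal version [3] handles Markov chains of order $k$ by placing $k$ source values in each packet. It notes that the conditional entropy is not a function of the age for general sources. Here a packet holds one value and the memory is unrestricted.

- Shisher, Sun, and Hou [4] find optimal schedules for non-Markov data when the receiver uses its most recently delivered feature. Szpankowski and Vaccaro [5] study the information in the complete past beyond a gap. In both settings the metric depends on one delay variable. Dance and Silander [6] allow all past samples and find optimal policies for a noisy scalar Gauss–Markov source without a queue.

- Random sampling is known to prevent aliasing in spectral estimation [7] and to be nearly optimal in many function approximation problems [8]. Our guarantee concerns causal inference and holds source by source.

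- The identity (3) below is an instance of the principle that Poisson arrivals see time averages [9]; entropies of randomly erased processes are studied in [10]. Chain-rule arguments give additive prediction bounds in [11], [12]. Our multiplicative bound comes from superposing a schedule with an independent copy of itself. The lower bounds use ideas from secret sharing [13], [14] and wiretap coding [15].

## II. System Model

Time is discrete. The source $(X_n)_{n\in\mathbb Z}$ is stationary, takes values in a countable set, and satisfies $H(X_0)<\infty$. Samples are taken at times $1\le S_1\le S_2\le\cdots$ and enter an initially empty FIFO queue. Sample $i$ is delivered at
$$D_i=\max\{S_i,D_{i-1}\}+Y_i,\qquad D_0=0.$$
The service times $Y_i$ are i.i.d. positive integers, independent of the source. Write
$$m=\mathbb E[Y]<\infty,\qquad \kappa=\sqrt{\mathbb E[Y^2]}/m\in[1,\infty].$$

At time $n$ the receiver holds $\boldsymbol W_n=\{(S_i,D_i,X_{S_i}):D_i\le n\}$. Let $A_n=\{S_i:D_i\le n\}\subset[1,n)$. The age is $\Delta_n=n-\max A_n$, with $\Delta_n=\infty$ if $A_n$ is empty.

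Let $\Pi$ be the set of policies that decide whether to sample from the deliveries so far and from private randomness. A policy may be designed for the law of the source. As in [3], it does not observe source values, so the sampling and delivery times are independent of the source. We do not require the regeneration condition of [2].

For a fixed finite set $A$, write $X_A=(X_t)_{t\in A}$ and
$$H(n|A)=H(X_n|X_A).$$
For infinite $A$, take the infimum over its finite subsets. When $A$ is random, $H(n|A)$ and $H(X_A)$ denote these set functions evaluated at $A$, so they are random variables. By independence, $H(X_n|\boldsymbol W_n)=\mathbb E[H(n|A_n)]$.

## III. An Aging Curve for Non-Markov Sources

A *pattern* is a stationary random set $\mathcal S\subset\mathbb Z$ that is independent of the source. Its *rate* is $\Pr[0\in\mathcal S]$. With $\mathcal S^-=\mathcal S\cap(-\infty,0)$, define
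$$u(\mathcal S)=\mathbb E[H(0|\mathcal S^-)],\qquad h(\mathcal S)=\mathbb E[\mathbf 1\{0\in\mathcal S\}H(0|\mathcal S^-)].\tag{1}$$
Thus $u(\mathcal S)$ is the information lost when each sample is delivered in the next slot. The quantity $h(\mathcal S)$ is the entropy rate of the samples. Indeed, the chain rule and stationarity give
$$\frac1N\mathbb E[H(X_{\mathcal S\cap[1,N]})]=\frac1N\sum_{j=0}^{N-1}\mathbb E\big[\mathbf 1\{0\in\mathcal S\}H(0|\mathcal S\cap[-j,0))\big]\longrightarrow h(\mathcal S).\tag{2}$$
It follows from (2) that *$h$ cannot decrease when a pattern is enlarged*.

Let $\mathcal B_p$ contain each integer independently with probability $p$. The event $\{0\in\mathcal B_p\}$ is independent of $\mathcal B_p^-$, so
$$h(\mathcal B_p)=p\,u(\mathcal B_p).\tag{3}$$
We define the *aging curve* of the source by $\varphi(\Delta)=u(\mathcal B_{1/\Delta})$ for real $\Delta\ge1$.

**Lemma 1.** *The curve $\varphi$ is non-negative, non-decreasing, and concave, and $\varphi(\Delta)/\Delta$ is non-increasing.*

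*Proof.* Couple the sets $\mathcal B_p$ so that they grow with $p$. Then $u(\mathcal B_p)$ is non-increasing and $h(\mathcal B_p)$ is non-decreasing in $p$. With (3), this gives both monotonicity claims.

The derivative of $\mathbb E[H(X_{\mathcal B_p\cap[1,N]})]$ in $p$ is $\sum_{n=1}^N\mathbb E[H(n|(\mathcal B_p\cap[1,N])\setminus\{n\})]$, which is non-increasing. By (2), $h(\mathcal B_p)$ is concave in $p$. Its perspective $\varphi(\Delta)=\Delta h(\mathcal B_{1/\Delta})$ is therefore concave. ∎

Two examples illustrate the definition.

*1) Markov Source:* Let $r(\Delta)=I(X_\Delta;X_0)$ be the function studied in [2]. Then $\varphi(\Delta)=H(X_0)-\mathbb E[r(G)]$, where $G$ is geometric on $\{1,2,\ldots\}$ with mean $\Delta$.

*2) Periodic Source:* Let $X_1,\ldots,X_d$ be independent fair bits, with $d\ge2$, and let $X_{n+d}=X_n$. Bernoulli sampling eventually sees every bit, so $\varphi\equiv0$. Uniform sampling with period $d$ loses $1-1/d$ bits on average. When $Y\equiv d$, this uniform policy is optimal for Markov sources [2], [3]. Hence the Markov-optimal policy has no finite guarantee for general sources.

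## IV. Online Sampling without a Source Model

### A. Problem Formulation

The sampling problem of [2] is
$$\bar I_{\rm opt}=\sup_{\pi\in\Pi}\liminf_{N\to\infty}\frac1N\sum_{n=1}^N I(X_n;\boldsymbol W_n).$$
It is equivalent to minimizing the lost information
$$\bar H(\pi)=\limsup_{N\to\infty}\frac1N\sum_{n=1}^N H(X_n|\boldsymbol W_n),$$
whose infimum is $\bar H_{\rm opt}=H(X_0)-\bar I_{\rm opt}$. All factors below refer to the lost information. Section VI-A shows why a similar factor cannot be expected for the mutual information itself.

### B. Near-Optimal Online Sampling Policy

We first remove the queue and constrain only the sampling rate. Define the continuous decreasing function
$$\Gamma(s)=\begin{cases}1+2/s,&0<s\le2,\\ s/(s-1),&s\ge2,\end{cases}\qquad\Gamma(\infty)=1.$$

**Theorem 1.** *Let $p,\lambda\in(0,1]$. Let $A\subset\{1,2,\ldots\}$ be any random set, independent of the source, with $\limsup_N\mathbb E|A\cap[1,N]|/N\le\lambda$. Then*
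$$\varphi(1/p)\le\Gamma(p/\lambda)\,\liminf_{N\to\infty}\frac1N\sum_{n=1}^N\mathbb E[H(n|A\cap[1,n))].$$
*In particular, $u(\mathcal B_\lambda)\le3u(\mathcal S)$ for every pattern $\mathcal S$ of rate at most $\lambda$.*

*Proof.* See Section V-A.

The factor tends to 1 as $p/\lambda$ grows. For example, sampling at random eleven times as often loses at most 10% more than the best schedule.

Next, let $\pi_p$ be the policy that samples in each slot independently with probability $p$, whatever the state of the queue.

**Theorem 2.** *Suppose that $\kappa<\infty$, and let $p=1/((1+\kappa)m)$. For every source in Section II,*
$$\tfrac13\varphi(m)\le\bar H_{\rm opt}\le\bar H(\pi_p)\le\tfrac74\varphi((1+\kappa)m),\tag{4}$$
$$\bar H(\pi_p)\le(6+3\kappa)\,\bar H_{\rm opt}.\tag{5}$$

*Proof.* See Section V-B.

By Lemma 1, $\varphi((1+\kappa)m)\le(1+\kappa)\varphi(m)$. Hence the single number $\varphi(m)$ determines $\bar H_{\rm opt}$ up to a factor that depends only on $\kappa$.

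The results extend to continuous sources observed in noise.

**Corollary 1.** *Let $X_n$ be stationary on a standard Borel alphabet. Suppose the samples are outputs $Z_n$ of a fixed memoryless channel with $I(X_0;Z_0)<\infty$. Theorems 1 and 2 hold with $H(n|A)$ replaced by $I(X_n;Z_n|Z_A)$ throughout.*

*Proof.* See Section V-B.

For a scalar Gaussian source with any spectrum, observed in independent Gaussian noise of variance $v$, this loss equals $\frac12\log(1+\operatorname{Var}(X_n|Z_A)/v)$.

### C. Limits of Sampling without a Source Model

For a pattern $\mathcal T$, let $R(\mathcal T,\lambda)$ be the supremum of $u(\mathcal T)/u(\mathcal S)$ over finite-alphabet stationary sources and patterns $\mathcal S$ of rate at most $\lambda$ with $u(\mathcal S)>0$. Theorem 1 gives $R(\mathcal B_p,\lambda)\le\Gamma(p/\lambda)$.

**Theorem 3.** *Let $\mathcal T$ be a pattern of rate $p\in(0,1)$, let $\lambda\in(0,1]$, and put $c_0=-\ln(1-p)$.*

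*(a) If $\mathcal T$ is ergodic, then*
$$R(\mathcal T,\lambda)\ge\Big[1-(1-p)\frac{\lambda}{c_0}\big(1-e^{-c_0/\lambda}\big)\Big]^{-1}.\tag{6}$$
*As $\lambda\to0$ with $p=s\lambda$, the right side tends to $s/(s-1+e^{-s})$, which equals $e$ at $s=1$.*

*(b) If $\mathcal T$ is mixing of all orders, then $R(\mathcal T,\lambda)\ge R(\mathcal B_p,\lambda)$.*

*Proof.* See Sections VI-A and VI-B.

**Theorem 4.** *For every service distribution with finite mean and every fixed $\pi\in\Pi$,*
$$\sup\frac{\bar H(\pi)}{\bar H_{\rm opt}}\ge\frac{\kappa}{60},$$
*where the supremum is over finite-alphabet stationary sources with $\bar H_{\rm opt}>0$. This includes the case $\kappa=\infty$.*

*Proof.* See Section VI-C.

The policy in Theorem 4 may use feedback and the full service distribution. By (5), these improve on the worst-case factor of $\pi_p$ by at most an absolute constant.

## V. Proofs of Theorems 1 and 2

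### A. Superposition of Patterns

A pattern may sample at moments when its own uncertainty is atypical. The times of an *independent* pattern, however, are typical for it. The next lemma uses this fact in both directions.

**Lemma 2.** *If $\mathcal S$ and $\mathcal T$ are independent patterns of rates $\lambda$ and $p$, then*
$$h(\mathcal S\cup\mathcal T)\le p\,u(\mathcal S)+\min\{h(\mathcal S),\lambda u(\mathcal T)\}.\tag{7}$$
*Consequently, $u(\mathcal B_p)\le\Gamma(p/\lambda)\,u(\mathcal S)$.*

*Proof.* By (1),
$$h(\mathcal S\cup\mathcal T)\le\mathbb E[\mathbf 1\{0\in\mathcal T\}H(0|\mathcal S^-\cup\mathcal T^-)]+\mathbb E[\mathbf 1\{0\in\mathcal S\}H(0|\mathcal S^-\cup\mathcal T^-)].$$
Dropping $\mathcal T^-$ from the first term bounds it by $p\,u(\mathcal S)$, by independence. In the second term, dropping $\mathcal T^-$ gives $h(\mathcal S)$, and dropping $\mathcal S^-$ gives $\lambda u(\mathcal T)$. This proves (7).

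Apply (7) to $\mathcal S$ and an independent copy $\mathcal S'$. Since $h$ is monotone,
$$h(\mathcal S)\le h(\mathcal S\cup\mathcal S')\le2\lambda u(\mathcal S).$$
Now take $\mathcal T=\mathcal B_p$ and use (3):
$$p\,u(\mathcal B_p)\le h(\mathcal S\cup\mathcal B_p)\le p\,u(\mathcal S)+\min\{2\lambda u(\mathcal S),\lambda u(\mathcal B_p)\}.$$
The two terms in the minimum give the two branches of $\Gamma$. ∎

**Lemma 3.** *Let $A\subset[1,N]$ be random and independent of the source, with $\mathbb E|A|=\lambda_NN$. Then*
$$\varphi(1/p)\le\Gamma(p/\lambda_N)\,\frac1N\sum_{n=1}^N\mathbb E[H(n|A\cap[1,n))].$$

*Proof.* Divide $\mathbb Z$ into blocks of length $N$, place an independent copy of $A$ in each block, and shift the result by an independent uniform offset. This gives a pattern $\mathcal S$ of rate $\lambda_N$. Discarding samples from earlier blocks and using stationarity of the source, we find that $u(\mathcal S)$ is at most the displayed average. Lemma 2 completes the proof. ∎

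Theorem 1 follows by applying Lemma 3 to $A\cap[1,N]$ and letting $N\to\infty$. For a pattern $\mathcal S$, the averages converge to $u(\mathcal S)$.

### B. Information Held in the Queue

We bound the cost of queueing by the entropy of the undelivered samples. A sample waits longer when many samples precede it, but it then carries less new information. Harris's inequality [16] makes this precise: a non-increasing function and a non-decreasing function of independent bits have non-positive covariance.

**Lemma 4.** *If $\rho=pm<1$ and $\kappa<\infty$, then*
$$\bar H(\pi_p)\le\Big(1+\rho+\frac{\rho^2\kappa^2}{2(1-\rho)}\Big)\varphi(1/p).$$

*Proof.* Let $b_t$ indicate a sample in slot $t\ge1$, and let $B=\{t:b_t=1\}$. Attach an independent service time $Y^{(t)}$ to each slot and put $\xi_t=b_tY^{(t)}$. A sample taken in slot $t$ waits $V_t$ slots before service, where
$$V_1=0,\qquad V_{t+1}=(V_t+\xi_t-1)^+.$$

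Let $\eta_t=H(t|B\cap[1,t))$, and let $Q_n=(B\cap[1,n))\setminus A_n$ be the undelivered samples. Under FIFO service, all of $A_n$ precedes all of $Q_n$. The chain rule gives
$$H(n|A_n)\le H(X_{A_n\cup Q_n\cup\{n\}})-H(X_{A_n})=\eta_n+\sum_{t\in Q_n}\eta_t.$$
A sample taken at $t$ belongs to $Q_n$ for $V_t+Y^{(t)}-1$ values of $n$. Hence
$$\sum_{n=1}^NH(n|A_n)\le\sum_{t=1}^N\eta_t\big[1+b_t(V_t+Y^{(t)})\big].\tag{8}$$

Given the service times, $\eta_t$ is non-increasing and $V_t$ is non-decreasing in $(b_1,\ldots,b_{t-1})$. Since $\eta_t$ does not depend on the service times, Harris's inequality yields $\mathbb E[\eta_tV_t]\le\mathbb E[\eta_t]\mathbb E[V_t]$. Also, $(b_t,Y^{(t)})$ is independent of $(\eta_t,V_t)$. The mean of the $t$-th term in (8) is therefore at most
$$\mathbb E[\eta_t]\,(1+\rho+p\,\mathbb E[V_t]).\tag{9}$$

It remains to apply the usual Pollaczek–Khinchine calculation. The recursion is monotone and starts at zero, so $V_t$ is stochastically non-decreasing in $t$. With $J_t=\mathbf 1\{V_t+\xi_t=0\}$,
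$$V_{t+1}=V_t+\xi_t-1+J_t,\qquad V_{t+1}^2=(V_t+\xi_t-1)^2-J_t.$$
The first identity gives $\mathbb E[J_t]\ge1-\rho$. The second then gives
$$2(1-\rho)\mathbb E[V_t]\le\mathbb E[\xi_t^2]-\rho\le p\kappa^2m^2.$$
Substitute this into (9) and use $\mathbb E[\eta_t]\to\varphi(1/p)$. ∎

*Proof of Theorem 2.* Fix $\pi\in\Pi$ and apply Lemma 3 to $A=A_N$. For $n\le N$ we have $A_n\subset A_N\cap[1,n)$. Moreover, $|A_N|\le\max\{i:Y_1+\cdots+Y_i\le N\}$, so the elementary renewal theorem gives $\limsup_N\lambda_N\le1/m$. Taking the infimum over $\pi$, we obtain
$$\varphi(\Delta)\le(1+2\Delta/m)\,\bar H_{\rm opt}\qquad\text{for all }\Delta\ge1.\tag{10}$$
The choice $\Delta=m$ gives the first inequality in (4).

For $\rho=1/(1+\kappa)$, the factor in Lemma 4 equals $(3+\rho)/2\le7/4$. This completes (4). Combining the same factor with (10) at $\Delta=(1+\kappa)m$ gives
$$\bar H(\pi_p)\le\frac{(3+\rho)(3+2\kappa)}2\bar H_{\rm opt}=\Big(\frac{11}2+3\kappa+\frac1{2(1+\kappa)}\Big)\bar H_{\rm opt},\tag{11}$$
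which implies (5). ∎

*Proof of Corollary 1.* The preceding proofs use only that $f(A)=H(X_A)$ is finite and shift-invariant, vanishes on the empty set, and has increments $f(A\cup\{n\})-f(A)$ that are non-negative and non-increasing in $A$. The function $f(A)=I(X_A;Z_A)$ has these properties. For $n\notin A$, its increment is $I(X_n;Z_n|Z_A)=I(X_n;Z_n)-I(Z_A;Z_n)$. ∎

## VI. Proofs of Theorems 3 and 4

### A. A Source That Requires Bursts

To prove Theorem 3(a), we create a fresh random vector in every slot. As the vector ages, the source displays linear combinations of fewer and fewer of its coordinates. A burst of samples decodes the remaining coordinates. The pattern $\mathcal T$ collects equations too slowly to predict anything.

*Step 1: The source.* Fix a rational $c>c_0$ and a positive integer $J$. For a large integer $L$, put $\gamma=1-c/L$ and $K=JL$. Choose a positive integer $M$ such that $r_i=M\gamma^i$ is an integer for $0\le i<K+L$. For $0\le i<K$, define
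$$k_i=r_i+\cdots+r_{i+L-1}=r_i\frac{1-\gamma^L}{1-\gamma}.$$
Let $G_i$ be an $r_i\times k_0$ matrix over $\mathbb F_q$ that vanishes outside its first $k_i$ columns. For large $q$, the matrices can be chosen with the following property.

**(P)** If $I\subset[0,K)$ satisfies $\sum_{j\in I,\,j\ge i}r_j\le k_i$ for every $i\in I$, then the rows of all the $G_j$, $j\in I$, are linearly independent.

To see this, treat the permitted entries as distinct indeterminates. The supports are nested, so the stated inequalities are Hall's condition for matching the rows to permitted columns. A matching makes some maximal minor a nonzero polynomial. There are finitely many sets $I$, so over a large field one assignment makes all the chosen minors nonzero.

Every interval $[i,i+L)\subset[0,K)$ satisfies the condition in (P). It supplies $k_i$ independent rows supported on $k_i$ columns. These rows therefore determine the first $k_i$ coordinates of a vector.

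Let $U_t$, $t\in\mathbb Z$, be i.i.d. uniform vectors in $\mathbb F_q^{k_0}$, and set
$$X_n=(G_iU_{n-i})_{0\le i<K}.$$
This source is stationary, and $H(X_0)=\sum_{i<K}r_i\log q$.

*Step 2: The pattern $\mathcal T$.* Let $\mathcal T_0=\mathcal T\cup\{0\}$. Consider the event that
$$(1-\gamma)\sum_{n\in\mathcal T_0\cap[t,0]}\gamma^{n-t}\le1-\gamma^L\qquad\text{for all }t\in(-K,0].\tag{12}$$
On this event, for each $0\le i<K$, the ages at which $U_{-i}$ is displayed during $\mathcal T^-\cup\{0\}$ satisfy the condition in (P). These displays are thus independent. Different vectors $U_t$ are also independent, so $H(0|\mathcal T^-)=H(X_0)$.

Let $E_K$ be the maximum of $(|\mathcal T_0\cap I|-p|I|)^+$ over intervals $I\subset(-K,0]$. The ergodic theorem gives $E_K/K\to0$ almost surely. By summation by parts, the left side of (12) is at most
$$p+(1-\gamma)E_K=p+cJE_K/K.$$
The right side tends to $1-e^{-c}>p$. Hence (12) has probability tending to one as $L\to\infty$, and
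$$u(\mathcal T)/H(X_0)\to1.\tag{13}$$

*Step 3: The burst pattern.* Let $\mathcal S$ sample $L$ consecutive slots in every period of length $Q=\lceil L/\lambda\rceil$, with a uniform phase. Its rate is at most $\lambda$. The last burst completed before time 0 starts at $-b$, where $b$ is uniform on $\{L,\ldots,L+Q-1\}$.

For $b\le i<K$, this burst determines the first $k_{i-b}\ge k_i$ coordinates of $U_{-i}$, and hence $G_iU_{-i}$. Only the components with $i<b$ can remain uncertain. Therefore
$$\frac{u(\mathcal S)}{H(X_0)}\le\frac{1-\mathbb E[\gamma^b]}{1-\gamma^K}\longrightarrow\frac{1-\frac\lambda ce^{-c}(1-e^{-c/\lambda})}{1-e^{-cJ}}.$$
Also $u(\mathcal S)>0$, because $U_0$ is independent of the past. Combine this with (13), and let $J\to\infty$ and $c\downarrow c_0$. This proves (6). The stated limit follows from $c_0/\lambda\to s$. ∎

For small $p=\lambda$, the burst pattern keeps about a fraction $1-1/e$ of $H(X_0)$, while $\mathcal T$ keeps a vanishing fraction. Thus no ergodic pattern has a constant-factor guarantee for the mutual information itself.

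### B. Reduction to Bernoulli Sampling

To prove Theorem 3(b), fix a finite-alphabet source $X$ and a pattern $\mathcal S$ of rate at most $\lambda$ with $u(\mathcal S)>0$. For any pattern $\mathcal A$, the quantity
$$u_J(\mathcal A)=\frac1J\sum_{j=0}^{J-1}\mathbb E[H(0|\mathcal A\cap[-j,0))]$$
decreases to $u(\mathcal A)$ as $J\to\infty$.

Divide time into frames of length $J$ with a uniform offset. In each frame, run $M$ new independent copies of $X$ in parallel, and append to each symbol its position in the frame. This defines a stationary source $X'$. The offset has entropy $\log J$, so the loss $u'$ for this source satisfies
$$Mu_J(\mathcal A)\le u'(\mathcal A)\le Mu_J(\mathcal A)+\log J.$$

Next, interleave $N$ independent copies of $X'$, one on each residue class modulo $N$. The resulting source is stationary. Interleaving $N$ independent copies of $\mathcal S$ gives a pattern of the same rate as $\mathcal S$, with loss $u'(\mathcal S)$. The loss of $\mathcal T$ is $u'(\mathcal T_N)$, where $\mathcal T_N=\{n:Nn\in\mathcal T\}$.

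By mixing of all orders, the law of $\mathcal T_N\cap[-J,0)$ converges to that of $\mathcal B_p\cap[-J,0)$ as $N\to\infty$. Hence
$$R(\mathcal T,\lambda)\ge\frac{Mu_J(\mathcal B_p)}{Mu_J(\mathcal S)+\log J}.$$
Let $M\to\infty$ and then $J\to\infty$, and take the supremum over $X$ and $\mathcal S$. ∎

### B′. Two Facts about Service Times

The proof of Theorem 4 uses two consequences of the model. First, the length of a service is independent of the history up to its start. Second, the age in the $j$-th slot of a service is at least $j$.

**Lemma 5.** *Let $K$ be a positive integer and $\sigma_K^2=\mathbb E[\min(Y,K)^2]$. Under any $\pi\in\Pi$, for any fixed interval $I$ of $\ell\ge2K$ slots,*
$$\mathbb E\Big[\sum_{n\in I}\min(\Delta_n,K)\,\Big|\,\text{history before }I\Big]\ge\frac{\sigma_K(\ell-2K)}3.$$

*Proof.* Call the sum $F$, and take all expectations conditionally. Let $M$ count the service starts in the first $\ell-K$ slots of $I$. Each such service contributes at least $\min(Y,K)^2/2$ to $F$, so $2\mathbb E[F]\ge\sigma_K^2\mathbb E[M]$.

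Put $a=\lceil\sigma_K\rceil-1$, and consider the middle $\ell-2K$ slots of $I$. If $\Delta_n\le a$, a service started in $[n-a,n)$. At most $aM$ of these slots have this property, and each of the others contributes at least $\sigma_K$. Hence $\mathbb E[F]\ge\sigma_K(\ell-2K)-\sigma_K^2\mathbb E[M]$. Adding the two bounds proves the lemma. ∎

### C. The Cost of Variable Service Times

Fix $\pi$. Let $M_N$ count its service starts in $[1,N]$, and put $\nu=\limsup_N\mathbb E[M_N]/N$. We choose the source according to $\nu$.

*Case 1: $\nu\ge1/(8m)$.* Let $X_n=(U_{n-K+1},\ldots,U_n)$, where the $U_t$ are independent fair bits. The loss at time $n$ is $\mathbb E[\min(\Delta_n,K)]\ge1$ bit. Put $s_K^2=\mathbb E[Y\min(Y,K)]$, so that $s_K\uparrow\kappa m$.

A service of length $y$ contributes at least $\sum_{j=1}^y\min(j,K)\ge y\min(y,K)/2$. Count only the first $y_0$ slots of each service started by time $N$. Taking the upper limit in $N$ and then letting $y_0\to\infty$ gives
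$$\bar H(\pi)\ge\nu s_K^2/2.$$

For comparison, wait $w=\lfloor s_K\rfloor$ slots after each delivery and then sample. If two consecutive service times are $Y$ and $Y'$, the total loss between the two deliveries is at most $(w+Y')(Y+w)+Y'\min(Y',K)$. Dividing its mean by $w+m\ge s_K$ gives
$$\bar H_{\rm opt}\le m+w+\frac{s_K^2}{w+m}\le m+2s_K.$$
Letting $K\to\infty$ shows that the supremum in Theorem 4 is at least $\nu m\kappa/6\ge\kappa/48$.

*Case 2: $\nu<1/(8m)$.* We let the source announce its future through secret shares that only a fast sampler can decode.

Put $r=\lceil4m\rceil\le5m$ and $L=rk$, where $k$ is large enough that $L\ge3K$. Take a prime $q>L$ and measure entropy in units of $\log q$. Let the $U_t$ be i.i.d. uniform on $\mathbb F_q$. Divide time into frames of length $L$ with a uniform offset.

To each frame attach $r$ polynomials of degree less than $2k$. Their upper $k$ coefficients together list the $L$ symbols $U_t$ of the *next* frame. Their lower $k$ coefficients are fresh and uniform. If $n$ is the $l$-th slot of its frame, let $X_n$ consist of $l$, the vector $(U_{n-K+1},\ldots,U_n)$, and the values of the $r$ polynomials at $l$.

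This source is stationary. Its entropy rate is positive, so $\bar H_{\rm opt}>0$. By interpolation, the polynomial values in any $2k$ slots of a frame determine all the $U_t$ of the next frame. The values in any $k$ slots are independent of the sequence $(U_t)$.

Consider the zero-wait policy, which samples at every delivery. Call a frame *successful* if $2k$ samples are taken and delivered within it. For $L\ge12$, a frame can fail only in two ways:

- The residual service at its start exceeds $L/4$. Because the offset is uniform, this has long-run frequency at most $\mathbb E[Y\mathbf 1\{Y>L/4\}]/m$.
- The next $2k$ service times sum to more than $2L/3$. Their mean total is at most $L/2$, so this probability tends to zero as $L\to\infty$.

Thus the long-run fraction of failed frames is at most some $\epsilon_L\to0$. After two successful frames, only the polynomial values in $X_n$ are uncertain. Hence
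$$\bar H_{\rm opt}\le5m+2K\epsilon_L.\tag{14}$$

Now consider $\pi$, and condition on the offset. Call a frame *crowded* if $\pi$ takes more than $k$ samples in it. Among the crowded frames inside $[1,N]$, at most $M_N/k$ have had all their samples start service by time $N$. If a frame has a sample that has not started, the server is busy from the end of that frame through time $N$. The expected busy time in $[1,N]$ is at most $m\mathbb E[M_N]$ by Wald's identity. The expected number of crowded frames is therefore at most
$$\mathbb E[M_N](1/k+m/L)+1.$$
Their asymptotic fraction is at most $\nu(r+m)\le3/4$.

Suppose a frame is not crowded, and let $n$ be one of the last $L-K$ slots of the next frame. Given the sampling and delivery times, the newest $\min(\Delta_n,K)$ symbols $U_t$ in $X_n$ are independent of all delivered samples. The loss is thus at least $\min(\Delta_n,K)$. Whether a frame is crowded is settled before the next frame starts, so Lemma 5 applies with $\ell=L-K$. It gives
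$$\bar H(\pi)\ge\frac14\cdot\frac{\sigma_K}3\Big(1-\frac{3K}L\Big).$$
Divide by (14), and let $L\to\infty$ and then $K\to\infty$. Since $\sigma_K\uparrow\kappa m$, the supremum is at least $\kappa/60$. This completes the proof of Theorem 4. ∎

## VII. Numerical Results

The table evaluates the upper bound of Theorem 1 and the low-rate limit of the lower bound in Theorem 3(a).

| Rate ratio $s=p/\lambda$ | 0.25 | 0.5 | 1 | 2 | 4 |
|---|---|---|---|---|---|
| Guaranteed by Bernoulli sampling | 9 | 5 | 3 | 2 | 1.333 |
| Lower bound for every ergodic pattern | 8.680 | 4.693 | 2.718 | 1.762 | 1.325 |

The two entries differ by less than 14% in each column. For $s\ge2$ their quotient is $1+e^{-s}/(s-1)$, which approaches 1 exponentially fast. Over the queue, (11) gives a factor of $8.75$ for constant service times. It gives a factor below $10$ for geometric service times, for which $\kappa<\sqrt2$.

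## VIII. Conclusion

For discrete stationary sources with finite marginal entropy, and sampling times that do not depend on source values, one concave curve determines the minimum lost information under a rate constraint to within a factor of 3. Bernoulli sampling attains this guarantee without a source model. Over a FIFO queue, the best worst-case factor is $\sqrt{\mathbb E[Y^2]}/\mathbb E[Y]$ up to absolute constants. We have not determined the exact constant for Bernoulli sampling at equal rates, which lies between $e$ and 3, or the exactly optimal policy for a given non-Markov source.
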